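# Redundancy without Zipf's law: how many extractors replace hand-labeled data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsupervised information extraction system must judge whether an extraction is correct from how often its extractors repeat it. The URNS model of Downey, Etzioni and Soderland does so by assuming Zipfian frequencies, known extractor precision and a rigid correlation between extractors. Can the probability of correctness be learned without these assumptions?

We study a model with r classes of labels (the target and r − 1 kinds of error). Each label has a popularity shared by all extractors and an independent affinity for each extractor. All distributions are unknown and class-specific. For every r, two extractors determine the probabilities of correctness and the precisions of a generic model. For generic bounded models, r extractors learn them at the square-root rate of supervised learning, and this holds in the presence of arbitrarily many rare labels. With fewer than r, no such guarantee holds at any rate. Finally, every model whose classes differ pairwise in 2r extractors is learnable, and 2r − 1 is not enough.

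*Keywords:* Information extraction; Unsupervised; Identifiability; Nonparametric mixtures

## 1. Introduction

*Unsupervised Information Extraction* (UIE) collects facts from text with no hand-labeled examples. Because extractors make mistakes, a UIE system needs a probability of correctness for each candidate fact, or *label*.

Downey, Etzioni and Soderland [5] obtained this probability from redundancy. Their URNS model treats each extractor as an urn and applies Bayes' rule to the number of times a label is drawn. To run without supervision, it assumes that frequencies are Zipfian, that each extractor's precision is known, and that target frequencies are perfectly correlated across urns. Its learnability theory covers a single Zipfian urn. The authors leave open a more flexible model of multiple extractors, and the automatic estimation of precision.

The usual way to avoid parametric assumptions is to use three or more views that are independent given the class [2,4,6]. Extraction counts are not such views. Among correct city names, every pattern finds Paris more often than Yakima. Thus one approach accounts for popularity but must be told its distribution, and the other needs no distribution but does not account for popularity.

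This paper shows that the distribution of popularity need not be known. In fact, unknown popularity can help: two urns typically suffice, although two independent views do not.

### 1.1. The number of urns

Suppose there are r ≥ 2 classes of labels, and that u distinct labels have been extracted.

| Urns | Probabilities of correctness and precisions | Result |
|---|---|---|
| 1 | The counts never determine the classes. | Section 2.2 |
| 2 | They are learnable for generic models, whatever r is. | Theorem 11 |
| r | They are learnable with error O(u^{−1/2}) for generic bounded models, uniformly over added rare labels. With fewer urns, uniform learning is impossible. | Theorem 13 |
| 2r | They are learnable for every model whose classes differ in this many urns. This fails for 2r − 1. | Theorems 6, 7 |

### 1.2. Paper outline

Section 2 presents the model. Section 3 contains the theorems and their proofs. Section 4 discusses future work, and Section 5 concludes.

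## 2. The nonparametric urns model

There are M urns and r classes, and r is known. Class j is specified as follows.

- **NP1** Its labels have a *popularity* w > 0, distributed according to a finite nonzero measure μ_j with finite first moment. The mass of μ_j represents the size of the class.
- **NP2** A label has an *affinity* ξ_{jm} ≥ 0 for each urn m. The affinities have finite means and are independent of one another and of w. The class is *present* in urn m if P(ξ_{jm} > 0) > 0. It is present in at least one urn.
- **NP3** Given these variables, the label's counts k_1, …, k_M are independent Poisson variables with rates λ_m = wξ_{jm}. Labels with k = 0 are never seen.

Let ν_j be the resulting measure on nonzero rate vectors λ, and let ν = Σ_j ν_j. For k ≠ 0, put

$$I_j(k)=\int\prod_m \frac{e^{-\lambda_m}\lambda_m^{k_m}}{k_m!}\,d\nu_j,\qquad I(k)=\sum_j I_j(k).$$

A label with counts k belongs to class j with probability I_j(k)/I(k). The share of class j in the output of urn m is

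$$p_{jm}=\frac{\sum_k k_m I_j(k)}{\sum_k k_m I(k)}.$$

For the target class, these are the probability of correctness and the precision of the extractor.

### 2.1. URNS as a special case

With the Poisson counts and random Zipfian frequencies used in the analysis of [5], URNS is the case of constant affinities. If urn m has n_m draws and precision p_m, the affinity is n_m p_m for targets and n_m(1 − p_m) for global errors. A type of local error has affinity zero in some urns. Allowing random affinities lets each label favor some patterns and avoid others.

### 2.2. The learning problem

The learner sees u independent count vectors drawn from I. For this purpose we scale the μ_j by a common factor so that Σ_{k≠0} I(k) = 1. The *loss* of an estimate is

$$\min_\pi\sum_{j}\sum_{k\neq0}\big|\hat I_{\pi(j)}(k)-I_j(k)\big|,$$

where π ranges over permutations. After negative estimates are replaced by zero, the mean absolute error of the class probabilities is at most twice the loss.

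Counts cannot name the classes. To name the target it is enough to know, for example, that it produces more extractions than any other class. By comparison, [5] assumes that it produces 90% of them.

**Definition 1.** A model is *identifiable* if every model with at most r classes and the same I has the same measures ν_1, …, ν_r, up to order.

The competing model is required to satisfy only NP1–NP3. Identifiability fixes the class probabilities, the precisions, and the sizes of the classes, including extractable labels that have not yet been seen.

We repeatedly use two standard facts about Laplace transforms. They are analytic in the interior of the set where they are finite, and their values on a nonempty open subset of it determine the measure.

**Proposition 2.** *I determines ν, and I_j determines ν_j.*

**Proof.** For t ∈ [0,1]^M,

$$\sum_{k\ne0}I(k)\Big(1-\prod_m(1-t_m)^{k_m}\Big)=\int(1-e^{-t\cdot\lambda})\,d\nu .$$

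Given two candidates for ν, add an atom at the origin to equalize their masses. Their Laplace transforms then agree on [0,1]^M. The same argument applies to I_j. □

With one urn, every finite nonzero measure on (0,∞) with finite first moment is a class. We can therefore move any fraction of ν_2 into ν_1, and no model is identifiable. So some restriction such as Zipf's law is essential to the single-urn theory of [5].

Our main tool is the following transform. Let f_j(s) = ∫w^s dμ_j and φ_{jm}(t) = E[ξ_{jm}^t], with 0^0 = 1. For a nonzero vector z ≥ 0, write |z| = Σ_m z_m and

$$T_j(z)=\int\prod_m\lambda_m^{z_m}\,d\nu_j=f_j(|z|)\prod_m\varphi_{jm}(z_m). \tag{1}$$

This is finite for |z| ≤ 1. On (0,1), the function φ_{jm} is analytic and positive if class j is present in urn m, and is zero otherwise. By Proposition 2, the counts determine T = Σ_j T_j.

### 2.3. Related work

Estimating accuracy without labels goes back at least to Dawid and Skene [4]. Platanios, Blum and Mitchell [13] use agreement rates between classifiers for this purpose. Qu, Tan and Kutner [14] add a shared random effect to a latent class model, but give it a parametric form.

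Our model joins two classical nonparametric models. When popularity is constant, the rates follow a mixture of product measures. Hall and Zhou [6] showed that two views leave such a mixture undetermined in general. Allman, Matias and Rhodes [2], using Kruskal's theorem [9], showed that three suffice if the class distributions in each view are linearly independent. When there is only one class, the log rates follow Kotlarski's model of repeated measurements [8], recently extended to several factors by Hu [7]. Here the discrete class and the continuous shared variable are both hidden, and neither theory applies.

## 3. Theoretical results

We address four questions.

1. Can an identifiable model always be learned?
2. How many urns guarantee identifiability?
3. How many suffice for a typical model?
4. How many are needed to match the rate of supervised learning?

### 3.1. Learning an identifiable model

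**Theorem 3.** *There is an estimator, depending only on r and M, whose loss tends to zero almost surely for every identifiable model. Its estimates of the shares p_{jm} also converge almost surely.*

**Proof.** Let Θ_B consist of the models in which the mass and first moment of each μ_j, and the mean of each affinity, are at most B. In Θ_B we allow w = 0 and classes with ν_j = 0, which contribute nothing to I. This set is compact under weak convergence. Each I_j(k) is continuous on it, since its integrand is a bounded continuous function of (w, ξ).

Let Î be the empirical distribution. Take the least integer B for which some model in Θ_B matches Î within u^{−1/3} at every k ≠ 0, and choose such a model. Define Î_j(k) as Î(k) times the probability that this model gives class j at k. Use arbitrary class probabilities where this rule is undefined.

By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely the true model matches for all large u. The chosen models therefore eventually lie in one compact set. Every limit point has the true I, and hence the true I_j up to order. Along each convergent subsequence, the Î_j thus converge pointwise to the I_j in some order. Scheffé's lemma shows that the loss tends to zero. Since Σ_k k_m Î(k) → Σ_k k_m I(k), the same lemma applies with weights k_m, which gives the shares. □

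### 3.2. Analyzing the worst case

Multiplying all affinities of a class by θ and dividing its popularity by θ changes nothing. We compare classes accordingly.

**Definition 4.** Classes j and l *agree outside* a set E of urns if there is a θ > 0 such that ξ_{jm} and θξ_{lm} have the same distribution for all m ∉ E. Their *distance* is the smallest size of such a set E.

The key lemma says that a cancellation among a few classes can involve only a few urns.

**Lemma 5.** *Consider finitely many classes, all present in urn c, and signs σ_j = ±1 such that Σ_j σ_j ν_j vanishes on {λ_c > 0}. The classes can be partitioned into blocks with two properties.*

1. *The signed sum over each block vanishes on {λ_c > 0}.*
2. *Any two classes in a block K agree outside a set that contains c and has at most |K| − 1 urns.*

**Proof.** Let s ∈ (0,1). Let y ≥ 0 be indexed by the urns other than c, with |y| < s. Define a vector indexed by classes:

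$$v(s,y)_j=\varphi_{jc}(s-|y|)\prod_{m\ne c}\varphi_{jm}(y_m).$$

For a set S of urns other than c, let W_S(s) be the span of the v(s,y) with y supported in S. Write W(s) when S contains all those urns. For each fixed support of y, the vector v is analytic in y. So these spans are unchanged if we require |y| < ε, for any ε > 0.

For a set J of classes, let W_S^J(s) be the projection of W_S(s) to the coordinates in J. Its dimension is lower semicontinuous in s. Choose s_0 to maximize the sum of these dimensions over all S and J. Then all of them are constant on an open interval Ω around s_0.

*The blocks.* For s ∈ Ω, the coordinate functionals on W(s) form a matroid whose rank function is J ↦ dim W^J(s). This matroid does not depend on s. Take its connected components as the blocks. The spans of the components form a direct sum, and any two elements of one component lie in a common circuit, that is, a minimal dependent set [12, Chapter 4].

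By (1), the vector (σ_j f_j(s))_j is orthogonal to W(s). By the direct sum property, so is its restriction to any block K. Hence

$$\sum_{j\in K}\sigma_jT_j(z)=0\qquad\text{whenever } z_c>0\text{ and }|z|\in\Omega .$$

Fix a set Z of urns containing c, and let z have support exactly Z. Uniqueness of Laplace transforms, in the variables log λ_m, shows that the restriction of Σ_{j∈K} σ_j ν_j to {λ_m > 0 for all m ∈ Z} has zero marginal on the coordinates in Z. By downward induction on Z, the signed measure vanishes on the rate vectors with support exactly Z. This proves the first property.

*A small set of urns spans a circuit.* Let J ⊆ K be a circuit containing two given classes j and l. Project all vectors to J and drop the superscript. For s ∈ Ω, the space W(s) is now a hyperplane whose normal a(s) has no zero coordinate. Using cofactors of spanning vectors, we can choose a(s) analytic near s_0.

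Start from S = ∅, for which W_S has dimension one. Add urns to S, one at a time, as long as some urn increases the dimension. We stop with |S| ≤ |J| − 2.

For any remaining urn m ≠ c we have W_{S∪{m}}(s) = W_S(s) on Ω. Write φ_m(t) for the vector with entries φ_{im}(t), i ∈ J, and write ∘ for the coordinatewise product. If y is supported in S, then φ_m(t) ∘ v(s − t, y) = v(s, y + te_m), where e_m is the mth unit vector. Therefore

$$\varphi_m(t)\circ W_S(s-t)\subseteq W_S(s)\qquad(s\in\Omega,\ 0\le t<s). \tag{2}$$

Applying (2) once for each remaining urn gives v(s,y) ∈ W_S(s) for all small y. So W_S = W on Ω.

*The remaining urns.* By (2), the vector a(s) ∘ φ_m(t) is a multiple of a(s − t), for s near s_0 and small t > 0. Hence either all classes of J are absent from urn m, or all are present. In the first case j and l agree there for every θ. In the second, put g = log|a_j/a_l|. Then

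$$\log\frac{\varphi_{jm}(t)}{\varphi_{lm}(t)}=g(s-t)-g(s).$$

The left side does not depend on s, so g′ is constant near s_0. Thus φ_{jm}(t) = θ^t φ_{lm}(t) for small t > 0, where θ = e^{−g′(s_0)} does not depend on m. The laws of ξ_{jm} and θξ_{lm} therefore agree on (0,∞), and so also at zero. Classes j and l agree outside S ∪ {c}. □

**Theorem 6.** *If every two classes are at distance at least 2r, the model is identifiable.*

**Proof.** Take a competing model with at most r classes ν′_l and the same I. By Proposition 2, Σ ν_j = Σ ν′_l. For each urn c, apply Lemma 5 to the true and competing classes present in c, with signs + and − respectively.

A block has at most 2r members. It cannot contain two true classes, since their distance would be at most 2r − 1. By positivity it contains classes of both signs. So the competing classes present in c are partitioned into nonempty sets Λ(j,c), one for each true class j present in c, and

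$$\nu_j=\sum_{l\in\Lambda(j,c)}\nu'_l\quad\text{on }\{\lambda_c>0\}. \tag{3}$$

Suppose some l lies in both Λ(j,c) and Λ(j′,c′), where j ≠ j′. Then l agrees with j outside a set E ∋ c with |E| ≤ |Λ(j,c)| ≤ r. Likewise it agrees with j′ outside a set E′ with |E′| ≤ r. So j and j′ agree outside E ∪ E′. This forces E and E′ to be disjoint and of size r.

In particular Λ(j,c) contains all the competing classes, so j is the only true class present in c. Now l is present in c and j′ is not. Hence c ∈ E′, which contradicts disjointness.

The r sets ∪_c Λ(j,c) are therefore disjoint and nonempty. Each must consist of a single class l(j), and j and l(j) are present in the same urns. Equation (3) gives ν_j = ν′_{l(j)} on every set {λ_c > 0}, and hence everywhere. □

For example, take URNS with targets and global errors only, and five extractors of distinct unknown precisions. The ratios p_m/(1 − p_m) are distinct, so the distance is four. The model is learnable whatever the two frequency distributions are.

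The bound 2r is exact. This remains true under the linear independence condition that makes three views sufficient in [2].

**Theorem 7.** *For every r ≥ 2 there are two r-class models on 2r − 1 urns that have the same I and no measure ν_j in common. In each model, all pairwise distances are 2r − 1, and the r affinity distributions in each urn are linearly independent.*

**Proof.** Let R = 2r and M = R − 1. For j = 0, …, R − 1 and i ∈ ℤ, put

$$b_j=\frac{j+1/2}{R},\qquad g_j(i)=e^{-(i-b_j)^2},\qquad Z_j=\sum_i g_j(i).$$

In class j, each affinity equals e^i with probability g_j(i)/Z_j, and μ_j gives mass Z_j^M g_j(i) to e^{−i}. All moments are finite.

Fix d ∈ ℤ^M, and put d_0 = 0 and D = Σ d_m. Completing the square, the mass of ν_j at (e^{d_1}, …, e^{d_M}) is

$$\sum_i\prod_{m=0}^{M}g_j(i+d_m)=e^{D^2/R-\sum_m d_m^2}\sum_i e^{-(Ri+D-j-1/2)^2/R}.$$

As i and j vary, n = Ri + D − j runs through ℤ exactly once. Since R is even, (−1)^j = (−1)^{D+n}. The alternating sum of these masses over j is therefore a multiple of

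$$\sum_{n\in\mathbb Z}(-1)^ne^{-(n-1/2)^2/R},$$

which vanishes by the symmetry n ↦ 1 − n. So the even classes and the odd classes form two models with the same ν.

The function g_j(i) is proportional to e^{−i²}e^{2b_j i}, so the g_j are linearly independent. A rescaling that preserves the support of an affinity shifts b_j by an integer. Hence any two of the R classes are at distance M ≥ 3. Finally, if ν_j = ν_l for some j ≠ l, Lemma 5 would put these classes at distance at most one. □

### 3.3. Analyzing the generic case

With two urns, (1) becomes

$$T(x,y)=\sum_j\varphi_{j1}(x)\,\varphi_{j2}(y)\,f_j(x+y).$$

If the f_j were all equal, this would be a matrix factorization, which is not unique. We show that differences in popularity between classes generically remove the ambiguity.

Let H_L be the hexagon of integer points with |x|, |y|, |x + y| ≤ L. Call a complex function *additive* if it has the form α(x) + β(y) + γ(x + y). We first prove a linearized form of uniqueness at one convenient point.

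**Lemma 8.** *Let Q(x,y) = x² + xy + y². For all sufficiently large L, if A_0, …, A_r are additive and Σ_j 2^{jQ}A_j = 0 on H_L, then every A_j vanishes on H_L.*

**Proof.** *Step 1: the same statement on ℤ².* For each direction d ∈ {(1,0), (0,1), (1,−1)}, define an invertible operator on functions F: ℤ² → ℂ by

$$(U_{j,d}F)(p)=2^{j(Q(p)-Q(p+d))}F(p+d).$$

The function 2^{jQ}A_j is a sum of three functions, each fixed by one of the U_{j,d}. Direct calculation gives

$$U_{j,d}U_{l,e}=2^{(j-l)B(d,e)}\,U_{l,e}U_{j,d}, \tag{4}$$

where B(d,e) = Q(d + e) − Q(d) − Q(e) ∈ {−1, 1, 2}.

Call F *U-finite* if some nonzero polynomial in U annihilates it. By (4), for each of our operators U, the U-finite functions form a subspace invariant under all the operators.

Let U = U_{j,d} and V = U_{l,e} with j ≠ l. No nonzero F is both U-finite and V-finite. Otherwise the functions U^aV^bF, a, b ≥ 0, would span a nonzero finite-dimensional space on which U and V are invertible. Taking determinants in (4) would give a contradiction.

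Let N_j be the sum over d of the spaces of U_{j,d}-finite functions. We claim that every nonzero polynomial in V is injective on N_j. Suppose F ∈ N_j is V-finite. It is annihilated by a product P_1P_2P_3 of nonzero polynomials in the three commuting operators U_{j,d}. The function P_2P_3F is finite both for the first of these operators and for V, so it is zero. In the same way P_3F = 0, and then F = 0.

Now 2^{jQ}A_j lies in N_j. By hypothesis it is also a sum of 3r functions, each finite for some U_{l,e} with l ≠ j. Annihilate these one at a time by polynomials in the corresponding operators. Each step preserves the finiteness of the remaining terms and is injective on N_j. Hence A_j = 0.

*Step 2: a central hexagon.* Regard the values of α_j, β_j, γ_j on [−L, L] as the unknowns of a linear system. For fixed k, the restrictions to [−k, k] of its solutions form finite-dimensional spaces that decrease with L. They stabilize at a space Y_k, and restriction maps Y_{k+1} onto Y_k. Every element of Y_k therefore extends to a solution on ℤ². By Step 1, for large L every solution on H_L has all A_j = 0 on H_{2r+1}.

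*Step 3: growing the hexagon.* Suppose all A_j vanish on H_k, where 2r + 1 ≤ k < L. Compare the points (x + 1, −1) and (x, 0), and likewise (−1, y + 1) and (0, y). This shows that α_j and β_j are affine on [−k, k] with a common slope. So γ_j is affine there with the opposite slope. Subtracting affine functions that leave A_j unchanged, we may assume that α_j, β_j, γ_j vanish on [−k, k].

At the k points (k + 1, y) with −k ≤ y ≤ −1, the equation now reads

$$\sum_j\alpha_j(k+1)\,2^{jQ(k+1,y)}=0.$$

The form Q takes at least r + 1 distinct values at these points, so every α_j(k + 1) is zero. The other five sides of H_{k+1} are treated in the same way. Thus all A_j vanish on H_{k+1}, and induction completes the proof. □

To pass from the linearized statement to uniqueness, we use two published results. Both concern an irreducible complex variety Y ⊂ ℙ^N of dimension n that lies in no hyperplane.

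- **Massarenti and Mella [11, Theorem 1.5].** Suppose (r + 1)n + r ≤ N, the Gauss map of Y (which sends a smooth point to its tangent space) is generically finite, and the variety swept out by spans of r + 1 points of Y has dimension (r + 1)n + r. Then a general point in the span of r general points of Y lies on only one (r − 1)-plane spanned by r points of Y.
- **The trisecant lemma (see [3]).** If r ≤ N − n, the span of r general points of Y meets Y only in those points.

Let H = H_L + (L, L). Let X ⊂ ℂ^H be the set of arrays of the form φ(x)ψ(y)f(x + y) with no zero entry. The multiplicative version of the comparison in Step 3 shows that the factors are unique once we *normalize* them by φ(0) = ψ(0) = ψ(1) = 1. The normalized factors are therefore rational functions on X.

**Proposition 9.** *There are an integer L ≥ 6r and a homogeneous polynomial P, not identically zero on X^r, such that the following hold whenever T_1, …, T_r ∈ X and P(T_1, …, T_r) ≠ 0.*

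1. *Up to order, T_1 + … + T_r has no other expression as a sum of at most r elements of X.*
2. *The r × r matrix with entries T_j(L + i, L − i), 0 ≤ i < r, is invertible.*
3. *A fixed rule recovers the normalized factors φ_j and ψ_j, up to order, from the sum. This rule is smooth in a neighborhood of the sum in ℂ^H.*

**Proof.** Take L ≥ 6r large enough for Lemma 8. Let Y be the closure of the image of X in projective space. It is irreducible. It lies in no hyperplane, because its coordinates are distinct monomials in the factors. The tangent space of X at T is T𝒜, where 𝒜 is the space of additive functions on H.

Since 2Q = x² + y² + (x + y)², the arrays 2^{jQ}, translated to H, lie in X. By Lemma 8, the r + 1 tangent spaces at these points form a direct sum. So the addition map X^{r+1} → ℂ^H has injective differential at one point. This verifies both dimension hypotheses of Massarenti and Mella.

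For the Gauss map, suppose T𝒜 = T′𝒜. Then g = T′/T satisfies g𝒜 ⊆ 𝒜. An additive function has alternating sum zero on the six neighbors of any interior point of H. In cyclic order, these neighbors have offsets (1,0), (0,1), (−1,1), (−1,0), (0,−1), (1,−1). Two consecutive neighbors lie on a line that contains none of the other four, and the indicator of that line is additive. Multiplying the indicator by g shows that g is equal at the two points. So g is constant on each ring of neighbors. These rings overlap and cover H, so g is constant. The Gauss map is thus generically injective.

The two cited results now give uniqueness, for a general sum, among expressions with r linearly independent terms. Any other expression with at most r terms places the sum in the span of r − 1 points of Y. Such sums form a set of smaller dimension. So property 1 holds on a nonempty Zariski-open subset of X^r, which we may take invariant under common scaling.

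The determinant in property 2 is not identically zero, since the values φ_j(L + i) are free.

For property 3, put ρ_j = φ_j(1). Let τ_j be the value of a normalized factor φ_j or ψ_j at a fixed argument. The functions Σ_j ρ_j^i τ_j, 0 ≤ i ≤ r, are rational, symmetric and invariant under scaling. By property 1 they are generically determined by the sum. In characteristic zero they are therefore ratios of homogeneous polynomials in the sum. Taking τ_j = φ_j(0) = 1 gives the power sums of the ρ_j, which determine them as the roots of a polynomial. If the roots are distinct, every τ_j follows from a Vandermonde system. This rule is smooth wherever the denominators are nonzero and the ρ_j are distinct.

We have imposed finitely many nonempty, scale-invariant, Zariski-open conditions on the irreducible set X^r. Choose a homogeneous P that vanishes wherever one of them fails, but not on all of X^r. □

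For a model with M ≥ 2 and a number h > 0, let P_h be the value of P at the arrays T_j(hx, hy, 0, …, 0), (x,y) ∈ H. By (1), this is a polynomial in finitely many moments of the popularities and affinities.

**Definition 10.** A model is *generic* if its affinities are almost surely positive and P_h ≠ 0 for some 0 < h < 1/(4L).

Exceptions are rare in two concrete senses. First, support every distribution on 3L + 1 fixed positive points. By Vandermonde's determinant the moments fill an open set, so for any given h, almost every choice of weights has P_h ≠ 0. Second, take any model with positive affinities, and mix each of its distributions, with weight t, with the corresponding distribution of a generic model. Then P_h is a nonzero polynomial in t for a suitable h. The mixture is generic for all but finitely many t.

**Theorem 11.** *For every r and every M ≥ 2, every generic model is identifiable.*

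**Proof.** Consider a competing model with the same ν and transforms T′_l. Since ν gives no mass to vectors with a zero coordinate, the competing affinities are also almost surely positive.

For ζ in a small square (0, ε)², evaluate all transforms at the points (hx + ζ_1, hy + ζ_2, 0, …, 0), (x,y) ∈ H. The resulting arrays lie in X, and P remains nonzero on the true arrays by continuity. By Proposition 9, the competitor has exactly r classes, and its arrays are a permutation of the true ones.

Some permutation occurs for a set of ζ of positive measure. Relabel accordingly. By analyticity,

$$T_j(x,y,0,\dots,0)=T'_j(x,y,0,\dots,0)\qquad(x,y>0,\ x+y<1).$$

This proves the theorem when M = 2.

For M > 2, write z = (x, s − x, z′). By (1), T_j(z) = κ_j(s, z′) T_j(x, s − x, 0) for a function κ_j that does not depend on x. Similarly T′_j(z) = κ′_j(s, z′) T_j(x, s − x, 0). For s near 2Lh, the r functions x ↦ T_j(x, s − x, 0) are linearly independent, by property 2 and continuity. Equality of the two sums forces κ_j = κ′_j for these s and small z′. So T_j = T′_j on an open set, and ν_j = ν′_j. □

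### 3.4. Learning at the supervised rate

Even with every label tagged by hand, the best possible loss is of order u^{−1/2}. We now attain this order without tags. In this section popularities and affinities are bounded above, as they are in URNS, and affinities are positive. We scale each class so that φ_{j2}(1) = 1.

For a nonzero vector n of nonnegative integers, the factorial moments of the counts satisfy

$$\mathbf E\Big[\prod_m k_m(k_m-1)\cdots(k_m-n_m+1)\Big]=T(n)=\sum_j f_j(|n|)\prod_m\varphi_{jm}(n_m). \tag{5}$$

Let M ≥ r. The estimator replaces the left side by its sample average and uses the following rules. Each of rules (b)–(d) solves r instances of (5) as a linear system in r unknowns, one for each class.

- **(a)** Obtain φ_{j1}(t) and φ_{j2}(t) for t ≤ 2L from property 3 of Proposition 9.
- **(b)** For s ≥ L, obtain f_j(s) from n = (x, s − x, 0, …, 0), where x = ⌊s/2⌋ + i and 0 ≤ i < r.
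- **(c)** Obtain every other φ_{jm}(t), t ≥ 1, from n = te_m + (L + i)e_{m′}, 0 ≤ i < r. Here m′ = 2 if m = 1, and m′ = 1 otherwise.
- **(d)** For 1 ≤ s < L, obtain f_j(s) from n = (s − 1)e_1 + e_m, 1 ≤ m ≤ r.

The rules are not circular. Rule (c) at order t uses values from (a) and the numbers f_j(t + L + i). Through (b), the latter use moments φ_{j1} and φ_{j2} of order at most t/2 + 3L/4. This is below 2L when t ≤ 2L, and at most 7t/8 otherwise.

Substituting the estimates in (1) gives T̂_j(n). Let K be the largest integer with K! ≤ u^{2/3}. With factorials of vectors taken coordinatewise and multiplied, the output is

$$\hat I_j(k)=\sum_{n\ge k,\ |n|\le K}\frac{(-1)^{|n|-|k|}}{k!\,(n-k)!}\,\hat T_j(n),\qquad \hat p_{jm}=\frac{\hat T_j(e_m)}{\sum_l\hat T_l(e_m)}. \tag{6}$$

We take real parts where needed, and return an arbitrary output if a rule is undefined.

Divide each column of the true coefficient matrices in (b)–(d) by its first entry. Ratios of consecutive moments of a bounded variable converge to the right endpoint of its support. So the normalized matrices in (b), and those in (c) for each m, converge as the order grows. The limits have positive entries.

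**Definition 12.** A model is *regular* if P_1 ≠ 0 and all these normalized matrices and their limits are invertible.

Regularity is also generic. Start from any bounded model with P_1 ≠ 0, and multiply each ξ_{jm} by a constant c_{jm} > 0. Up to a factor common to the column, the entry in row n and column j is multiplied by Π_m c_{jm}^{n_m}. The r! terms of each determinant then carry distinct monomials in the c_{jm}, and the same holds for the limits. So no determinant vanishes identically. There are countably many of them, and hence the rescaled model is regular for almost every choice of the constants.

An extractor can produce an almost unlimited number of very rare errors, so a useful guarantee should not depend on their number. Given a model, let 𝒩_ε contain all models obtained by adding to each μ_j a finite measure on (0, ε] with first moment at most ε. The added mass can be arbitrarily large.

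**Theorem 13.** *Fix a bounded model with positive affinities and r ≥ 2 distinct measures ν_j.*

1. *Suppose M ≥ r and the model is regular. There is an ε > 0 with the following property. For every δ > 0 there is a C_δ such that, for all large u and uniformly over 𝒩_ε, the loss and the errors in the p_{jm} are at most C_δ u^{−1/2} with probability at least 1 − δ.*
2. *Suppose M < r. For every ε > 0 there is a c > 0 such that, for every u, every estimator has loss at least c with probability at least 1/3 on some model in 𝒩_ε.*

**Proof.** *Part 1.* Below, C denotes a constant that depends only on the fixed model and may grow from line to line.

By boundedness and log-convexity, all true moments of order t ≥ 1 lie between C^{−t} and C^t. The normalized matrices and their limits form a compact set of invertible matrices. So the coefficient matrix at order t has an inverse of norm at most C^t.

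Passing to a model in 𝒩_ε changes f_j(s) by at most ε^s for s ≥ 1. This is a relative change of O(ε), uniformly in s. The normalization of I also changes by a factor 1 + O(ε). For small ε, the preceding bounds and the smoothness of rule (a) therefore hold uniformly over 𝒩_ε.

For a Poisson variable of rate λ, the falling factorial of order t has second moment

$$\sum_{i=0}^t\binom ti^2 i!\,\lambda^{2t-i}.$$

For t ≥ 1 and bounded λ, this is at most λC^t t!. So the statistic in (5) has variance at most C^{|n|}|n|!, whatever the added mass.

Divide the absolute error of each sample average by u^{−1/2}C^{|n|}√(|n|!), with a larger C, and sum over all n. The result is a random variable D with bounded expectation. Put

$$\eta_t=D\,u^{-1/2}\sqrt{t!}.$$

Then, simultaneously for all t ≥ 1, every sample moment of order at most t + 3L has error at most C^tη_t. By Markov's inequality, D ≤ C/δ with probability at least 1 − δ. We work on this event, with u large.

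Let Δ(t) be the largest error in an estimated affinity moment of order at most t. Smoothness of (a) and finitely many linear systems give Δ(2L) ≤ Cη_1. For t > 2L, apply the standard perturbation bound for linear systems to (b) and then to (c). It gives

$$\Delta(t)\le C^t\big(\Delta(\lfloor 7t/8\rfloor)+\eta_t\big),$$

provided the right side is at most one. By induction, Δ(t) ≤ C_1^t η_t for t ≤ K, where C_1 = (2C)^8. The proviso holds throughout, because K = o(log u) and so C_1^Kη_K ≤ Du^{−1/6+o(1)}.

Rules (b) and (d) give bounds of the same form for f_j(s). Hence

$$|\hat T_j(n)-T_j(n)|\le C^{|n|}\eta_{|n|}\qquad(1\le|n|\le K).$$

The case |n| = 1 proves the claim for the shares.

Expanding the exponentials in the definition of I_j shows that (6) is exact when the true T_j are used without truncation. Summed over all k ≤ n and all n with |n| = s, its coefficients have total absolute value at most (2M)^s/s!. So the loss is at most

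$$r\sum_{s\le K}\frac{(2MC)^s}{\sqrt{s!}}\,Du^{-1/2}+r\sum_{s>K}\frac{(2MC)^s}{s!}.$$

The first series converges, and the second term is u^{−2/3+o(1)}. This proves part 1.

*Part 2.* Since M < r, there is a nonzero v ∈ ℝ^r with Σ_j v_j E[ξ_{jm}] = 0 for every m. Scale it so that |v_j| ≤ ε, and let v^+ and v^− be its positive and negative parts. For t ≤ ε, form two models in 𝒩_ε by adding to μ_j an atom at t of mass v_j^+/t or v_j^−/t respectively.

As t → 0, the added contribution to I_j(e_m) tends to v_j^± E[ξ_{jm}]. The total added contribution to count vectors with |k| ≥ 2 tends to zero. By the choice of v, the two observed distributions converge in total variation to the same limit.

The two lists (I_j) have different limits. Because the original classes are distinct, no permutation makes these limits equal once v is small enough. So the loss between the two models stays above 2c for some c > 0 independent of u. For fixed u, take t so small that the two sample distributions are within 1/3 in total variation. No output has loss below c for both models, so the estimator fails on one of them with probability at least 1/3. □

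In particular, with one target class and one error class, two extractors generically learn both their own precisions and the probabilities of correctness at the supervised rate.

### 3.5. Related work

Theorem 8 of [5] gives consistency, without a rate, for a mixture of two Zipf distributions. Our results use several urns in place of that parametric assumption.

For mixtures of product measures, Tahmasebi, Motahari and Maddah-Ali [15] show that 2r − 1 separating variables are necessary and sufficient. Aleshin-Guendel [1] treats binary lists when the all-zero pattern is unobserved. Both assume independence within each class. The closest predecessor of Lemma 5 is the splitting theorem for product tensors of Lovitz and Petrov [10]. We take from them the plan of subtracting two decompositions and splitting the difference into matroid components. In our setting the coefficients are unknown functions f_j of the sum of the arguments, so the terms are not product tensors. Relation (2) is the step that handles this.

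The cancellation in Theorem 7 is an instance of the classical partial fraction identity for theta functions [16, Chapter 20]. The determinant argument in Lemma 8 is the familiar one for Weyl's commutation relation. The passage from tangent spaces to uniqueness is due to Massarenti and Mella [11], and our contribution there is to establish its hypotheses for the arrays φ(x)ψ(y)f(x + y). The inversion of factorial moments in (6) and the two-point argument in Theorem 13 are standard.

## 4. Future work

The integer L and the polynomial P come from existence arguments. Theorem 11 therefore does not decide whether a particular parametric family is identifiable from two urns, and the constants in Theorem 13 are not explicit. An explicit criterion and an efficient implementation of rule (a) would be useful.

The square-root rate is proved only for bounded rates, although Theorems 3, 6 and 11 allow heavy tails. We also assume that r is known, and that the class and the popularity account for all dependence between extractors. How many error classes real extractors require is an empirical question that we have not tested.

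## 5. Conclusions

Redundancy across extractors determines probabilities of correctness without hand-labeled data, Zipf's law or known precision. With r classes, two extractors suffice generically. For generic bounded models, r extractors are necessary and sufficient to learn at the supervised rate uniformly over rare labels. Pairwise differences in 2r extractors suffice for every model, and this number cannot be reduced.
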